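\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\range}{range}

\title{A Short Proof of the RGDBEK Convergence Theorem\\ with a Corrected Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Randomized Greedy Double Block Extended Kaczmarz (RGDBEK) algorithm of Panchal and Behera solves least-squares problems by projecting onto a random fraction $\eta$ of the columns and of the rows. Their main theorem gives two error bounds with rate $\gamma=1-\mu^{-1}\sigma_{\min}^2(A)/\|A\|_2^2$. The constant $\mu$ is specified only in their proof, where it equals $1$, and with this value the theorem is false. This paper proves both bounds, in their original form and under the original hypothesis on the row blocks, with $\mu=1/\eta$. No smaller value works for all systems. As in the original analysis, a block is drawn with probability proportional to the sum of its residual weights. The proof is one elementary lemma, applied once to the columns and once to the rows. If the indices are instead drawn one at a time from the residual distribution, the same proof gives the bounds for an $m\times n$ matrix with $\mu=\max(m,n)$, and no constant depending only on $\eta$ suffices.
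\end{abstract}

\section{Introduction}\label{sec:intro}
Consider a possibly inconsistent and rank-deficient linear system,
\begin{equation}\label{eq:system}
Ax=b,\qquad 0\neq A\in\R^{m\times n},\quad b\in\R^m.
\end{equation}
Its minimum-norm least-squares solution is $x^\star=A^\dagger b$, and its optimal residual is $\rr=b-Ax^\star$. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $\sigma_{\min}$ is the smallest nonzero singular value.

Kaczmarz methods approach Eq.~\eqref{eq:system} by projecting onto a few equations at a time. Strohmer and Vershynin~\cite{SV} proved linear convergence of the \textit{Randomized Kaczmarz} method for consistent systems, and Needell and Tropp~\cite{NT} analyzed a block version. For inconsistent systems, Zouzias and Freris~\cite{ZF} introduced the \textit{Randomized Extended Kaczmarz} method, in which column projections drive an auxiliary vector $z_k$ to $\rr$. Needell et al.~\cite{NZZ} extended it to blocks of rows and columns, and Du~\cite{Du} refined its error bound. In these methods the sampling distribution is fixed. Gower et al.~\cite{GMMN} and Steinerberger~\cite{St} studied residual-dependent distributions for consistent systems. Gao and Chen~\cite{GC} and Bao et al.~\cite{Bao} used such distributions in extended methods that select one row and one column per step.

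Panchal and Behera~\cite{PB} combined double blocks with residual-dependent sampling in the \textit{Randomized Greedy Double Block Extended Kaczmarz (RGDBEK)} algorithm. Their main result~\cite[Theorem~2.4]{PB} bounds the mean squared errors of $z_k$ and $x_k$ in terms of
\begin{equation}\label{eq:gamma}
\gamma=1-\mu^{-1}\frac{\sigma_{\min}^2(A)}{\|A\|^2}.
\end{equation}
We know of no other proof of this result. It needs a correction, however. The statement leaves $\mu$ undefined. The proof takes it to be a maximum of ratios $\|X^\top X\|/\|X\|^2$, each of which equals $1$. With $\mu=1$ both bounds fail for $A=\mathbf I$ (Section~\ref{sec:sharp}), so that reading of the theorem cannot be proved. The error is in the double counting in~\cite[Lemma~2.2]{PB}: two distinct indices out of $d$ lie together in $\binom{d-2}{s-2}$ blocks of size $s$, not $\binom{d-1}{s-1}$. In addition, the proof samples rows according to the unknown error $x_k-x^\star$, whereas the algorithm uses the computed residual.

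This note makes the following contributions.
\begin{enumerate}
\item Both bounds of~\cite{PB} are proved with $\mu=1/\eta$, where $\eta$ is the fraction of rows and columns in a block. We use the block distribution of their analysis, Eq.~\eqref{eq:law} below, with the residuals that the algorithm actually computes. No smaller $\mu$ works for all systems.
\item The proof is a single lemma used twice. It needs Pythagoras' theorem and the Cauchy--Schwarz inequality, and it replaces the two lemmas and the separate row and column analyses of~\cite{PB}.
\item For indices drawn one at a time, with or without replacement, the same argument gives both bounds with $\mu=\max(m,n)$. In that setting $\mu$ cannot depend on $\eta$ alone.
\end{enumerate}

The main idea is to view a block as one weighted index together with uniformly chosen companions. This is the classical Midzuno--Sen scheme of survey sampling~\cite{Mid}. The first index contracts the error, the companions contract what is left, and the two factors multiply. Several other ingredients are borrowed. The orthogonal splitting of the error and the final recursion follow~\cite{ZF,NZZ,Du}, as they do in~\cite{PB}. The spectral-norm estimate for a block projection is as in~\cite{NT}, and Lok and Rebrova~\cite{LR} also analyze a block projection by splitting off rank-one projections. In the unperturbed case, our estimate for the first index is the known comparison of residual-weighted with uniform sampling~\cite{GMMN,St}. Bao et al.~\cite{Bao} also write the auxiliary error as $A$ times a vector. They control its effect on the sampling by Young's inequality, at some cost in the rate, and Eq.~\eqref{eq:cs} below avoids that cost.

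Section~\ref{sec:proof} recalls the algorithm and contains the whole proof. Section~\ref{sec:sharp} treats sharpness and other sampling rules, and Section~\ref{sec:concl} concludes.

\section{The Algorithm and Its Convergence}\label{sec:proof}
Write $A^{(i)}$ and $A_{(j)}$ for the rows and columns of $A$, and $A^{\cJ}$ and $A_{\cU}$ for its row and column blocks. Fix $\eta\in(0,1)$ such that $\eta m$ and $\eta n$ are integers, as is implicit in~\cite{PB}. Given weights $w_1,\dots,w_d\ge0$, put $p_i=w_i/\sum_j w_j$. The analysis in~\cite{PB} draws a block $\cB\subset\{1,\dots,d\}$ of size $s=\eta d$ with probability proportional to its total weight, that is,
\begin{equation}\label{eq:law}
\mathbb P(\cB)=\binom{d-1}{s-1}^{-1}\sum_{i\in\cB}p_i .
\end{equation}
Equivalently, one draws a first index $i$ with probability $p_i$ and adds $s-1$ of the other indices uniformly at random. Indeed, $\cB$ arises exactly when the first index is some $i\in\cB$ and the added set is $\cB\setminus\{i\}$.

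A zero row or column receives weight $0$. If all weights vanish, we set $p_i=1/d$; the corresponding update in Algorithm~\ref{alg} is then zero for every block.

\begin{algorithm}[ht]
\caption{RGDBEK~\cite{PB}}\label{alg}
\begin{algorithmic}[1]
\State $x_0=0$, $z_0=b$
\For{$k=0,1,2,\dots$}
\State Draw $\eta n$ columns $\cU_k$ by Eq.~\eqref{eq:law} with $w_j=|A_{(j)}^\top z_k|^2/\|A_{(j)}\|^2$
\State $z_{k+1}=z_k-A_{\cU_k}A_{\cU_k}^\dagger z_k$
\State Draw $\eta m$ rows $\cJ_k$ by Eq.~\eqref{eq:law} with $w_i=|(b-z_{k+1}-Ax_k)^{(i)}|^2/\|A^{(i)}\|^2$
\State $x_{k+1}=x_k+(A^{\cJ_k})^\dagger(b-z_{k+1}-Ax_k)^{\cJ_k}$
\EndFor
\end{algorithmic}
\end{algorithm}

Both updates turn out to have the form $v\mapsto v-P_\cB(v+g)$, where $v$ is the current error and $g$ is a perturbation. We first bound one step of this form.

\begin{lemma}[One-step lemma]\label{lem}
Let $M\neq0$ have $d$ rows, and put $\kappa=\sigma_{\min}^2(M)/\|M\|^2$. Let $u_j$ be the $j$th row of $M$ scaled to unit length, with $u_j=0$ for a zero row. Let $P_\cB=(M^\cB)^\dagger M^\cB$ be the orthogonal projector onto the span of the rows in $\cB$. Suppose that $v\in\range(M^\top)$ and that $\|P_\cB\, g\|\le\delta$ for every block of size $s=\eta d$. If $\cB$ is drawn by Eq.~\eqref{eq:law} with $w_j=\langle u_j,v+g\rangle^2$, then
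\[
\E\|v-P_\cB(v+g)\|^2\le(1-\eta\kappa)\|v\|^2+2\delta^2 .
\]
\end{lemma}

\begin{proof}
Scale $M$ so that $\|M\|=1$. Let $i$ be the first index of $\cB$, and put $y=v-\langle u_i,v\rangle u_i\in\range(M^\top)$.

\smallskip\noindent\textit{The first index.}
Put $\alpha_j=\langle u_j,v\rangle$ and $\beta_j=\langle u_j,v+g\rangle$. The rows of $M$ have length at most $1$, so $\|\alpha\|^2\ge\|Mv\|^2\ge\kappa\|v\|^2$. Every index $j$ lies in some block, so $|\alpha_j-\beta_j|=|\langle u_j,g\rangle|\le\delta$. By the Cauchy--Schwarz inequality and $t^2\ge2tc-c^2$ with $c=\|\beta\|$,
\begin{equation}\label{eq:cs}
d\,\E\alpha_i^2=\frac{d\sum_j\alpha_j^2\beta_j^2}{\|\beta\|^2}
\ge\frac{\langle\alpha,\beta\rangle^2}{\|\beta\|^2}
\ge2\langle\alpha,\beta\rangle-\|\beta\|^2
=\|\alpha\|^2-\|\alpha-\beta\|^2
\ge\kappa\|v\|^2-d\delta^2 .
\end{equation}
If $\beta=0$, then $d\,\E\alpha_i^2=\|\alpha\|^2$ and the final bound still holds. Since $\|y\|^2=\|v\|^2-\alpha_i^2$, we get
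\begin{equation}\label{eq:first}
\E\|y\|^2\le(1-\kappa/d)\|v\|^2+\delta^2 .
\end{equation}

\noindent\textit{The other indices.}
Given $i$, each index belongs to $\cB$ with probability at least $\theta=(s-1)/(d-1)$. Also $\|P_\cB y\|\ge\|M^\cB P_\cB y\|=\|M^\cB y\|$. Hence,
\begin{equation}\label{eq:rest}
\E\big[\|P_\cB y\|^2\mid i\big]\ge\theta\|My\|^2\ge\theta\kappa\|y\|^2 .
\end{equation}

\noindent\textit{The whole block.}
Since $i\in\cB$, we have $v-P_\cB(v+g)=(\mathbf I-P_\cB)y-P_\cB\, g$, and the two terms on the right are orthogonal. Eqs.~\eqref{eq:rest} and~\eqref{eq:first} therefore give
\begin{equation}\label{eq:product}
\E\|v-P_\cB(v+g)\|^2\le(1-\theta\kappa)\,\E\|y\|^2+\delta^2\le(1-\theta\kappa)(1-\kappa/d)\|v\|^2+2\delta^2 .
\end{equation}
Finally, $\kappa^2\le\kappa$ yields $(1-\theta\kappa)(1-\kappa/d)\le1-\kappa\big(\theta+\tfrac{1-\theta}{d}\big)=1-\eta\kappa$.
\end{proof}

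The convergence theorem now follows by applying the lemma to $A^\top$ and to $A$.

\begin{theorem}[Convergence of RGDBEK]\label{thm}
Suppose that the nonzero singular values of every row block $A^\cJ$ with $|\cJ|=\eta m$ are at least $\nu>0$. Let $\gamma$ be given by Eq.~\eqref{eq:gamma} with $\mu=1/\eta$. Then Algorithm~\ref{alg} satisfies, for all $k\ge0$,
\begin{enumerate}[label=\alph*)]
\item $\displaystyle \E\|z_k-\rr\|^2\le\gamma^k\|z_0-\rr\|^2$,
\item $\displaystyle \E\|x_k-x^\star\|^2\le\gamma^k\|x_0-x^\star\|^2+\frac{2\gamma^{k/2}\|z_0-\rr\|^2}{\nu^2(1-\sqrt\gamma)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $e_k^z=z_k-\rr$ and $e_k^x=x_k-x^\star$. Then $e_k^z\in\range(A)$ and $e_k^x\in\range(A^\top)$, because this holds for $k=0$ and the updates preserve it.

\smallskip\noindent a) Since $A^\top\rr=0$, the column weights and the correction $A_{\cU_k}A_{\cU_k}^\dagger z_k$ are unchanged when $z_k$ is replaced by $e_k^z$. Conditionally on the earlier draws, Lemma~\ref{lem} applies with $M=A^\top$, $v=e_k^z$, $g=0$ and $\delta=0$. It gives $\E\|e_{k+1}^z\|^2\le\gamma\,\E\|e_k^z\|^2$, which proves a).

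\smallskip\noindent b) Condition on all draws up to and including $\cU_k$, and put $g=A^\dagger e_{k+1}^z$. Then $Ag=e_{k+1}^z$, so
\[
b-z_{k+1}-Ax_k=-A(e_k^x+g).
\]
Thus the row weights are those of Lemma~\ref{lem} for $M=A$ and $v=e_k^x$, and $e_{k+1}^x=v-P_{\cJ_k}(v+g)$. For every block $\cJ$ of size $\eta m$,
\[
\|P_\cJ\, g\|=\|(A^\cJ)^\dagger(e_{k+1}^z)^\cJ\|\le\|e_{k+1}^z\|/\nu .
\]
The lemma and part a) give $\E\|e_{k+1}^x\|^2\le\gamma\,\E\|e_k^x\|^2+2\gamma^{k+1}\|e_0^z\|^2/\nu^2$. By induction,
\begin{equation}\label{eq:strong}
\E\|e_k^x\|^2\le\gamma^k\|e_0^x\|^2+\frac{2k\gamma^k}{\nu^2}\|e_0^z\|^2 .
\end{equation}
Since $0<\gamma<1$, we have $k\gamma^{k/2}\le\sum_{l=0}^{k-1}\gamma^{l/2}\le1/(1-\sqrt\gamma)$, which proves b).
\end{proof}

\begin{remark}
We also have $\|P_\cJ\, g\|\le\|g\|\le\|e_{k+1}^z\|/\sigma_{\min}(A)$. Hence b) and Eq.~\eqref{eq:strong} hold with $\sigma_{\min}(A)$ in place of $\nu$, without any hypothesis on the row blocks.
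\end{remark}

\section{Sharpness and Other Sampling Rules}\label{sec:sharp}

\subsection{The constant cannot be lowered}
Take $A=\mathbf I_n$ and let $b=\one$ be the all-ones vector. Then $\rr=0$, $x^\star=\one$ and $\gamma=1-1/\mu$. The first column step sets $\eta n$ entries of $z_0$ to zero and leaves the rest unchanged, so
\[
\|z_1-\rr\|^2=(1-\eta)\|z_0-\rr\|^2 .
\]
Bound a) therefore forces $\mu\ge1/\eta$. With $\mu=1$, bound b) fails as well: it asserts that $x_1=\one$, although $x_1$ has at most $\eta n$ nonzero entries. Both failures occur for every rule that selects at most $\eta n$ rows and columns.

Conversely, the right-hand sides of a) and b) increase with $\mu$. So for Algorithm~\ref{alg}, the two bounds hold for all systems if and only if $\mu\ge1/\eta$.

\subsection{Drawing indices one at a time}
The pseudocode in~\cite{PB} only says that indices are selected using the probabilities $p_i$. It could also be implemented by successive weighted draws, with or without replacement. The proof covers these versions too.

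\begin{corollary}\label{cor}
In Algorithm~\ref{alg}, replace Eq.~\eqref{eq:law} by any rule that selects at most $\eta d$ indices, the first of which has distribution $(p_i)$. Under the hypothesis on $\nu$ in Theorem~\ref{thm}, bounds a) and b) hold with $\mu=\max(m,n)$.
\end{corollary}

\begin{proof}
Eq.~\eqref{eq:first} involves only the first index, and Eq.~\eqref{eq:rest} is trivial with $\theta=0$. The bound $\|P_\cB\, g\|\le\delta$ passes to smaller blocks, since each is contained in a block of size $s$. Hence Eq.~\eqref{eq:product} holds with $\theta=0$, and its factor is $1-\kappa/d\le1-\kappa/\max(m,n)$. The proof of Theorem~\ref{thm} then applies unchanged.
\end{proof}

\begin{remark}
For successive weighted draws, no $\mu$ depending only on $\eta$ suffices. Let $N$ be even and $\eta=1/4$, and take
\[
A=\begin{pmatrix}\mathbf I_N&0\\0&N^{-1}\one\one^\top\end{pmatrix}\in\R^{2N\times2N},\qquad
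b=\begin{pmatrix}\one\\N^{-1/4}\one\end{pmatrix}.
\]
Then $\sigma_{\min}(A)=\|A\|=1$, $\rr=0$ and $\|z_0\|^2>N$. Each of the first $N$ columns has weight $1$, and each of the last $N$ has weight $\sqrt N$. At each of the $N/2$ draws, at least $N/2$ of the latter are available, so one of the former is chosen with probability at most $2/\sqrt N$. Each chosen column of the first kind lowers $\|z\|^2$ by $1$. The columns of the second kind are all equal, and together they lower it by at most $\sqrt N$. Thus $\E\|z_1\|^2\ge\|z_0\|^2-2\sqrt N$, and a) forces $\mu\ge\sqrt N/2$.
\end{remark}

\section{Conclusions}\label{sec:concl}
Separating a block into its weighted first index and its uniform companions reduces the convergence of RGDBEK to a single one-step estimate. For the block distribution in Eq.~\eqref{eq:law}, this gives both bounds of Panchal and Behera with $\mu=1/\eta$, the smallest constant for which they hold for all systems. For successive weighted draws it gives $\mu=\max(m,n)$, which we do not claim to be optimal. These results concern the sequential algorithm with exact block solves. Inexact inner solves and the parallel variant in~\cite{PB} would need a separate analysis.

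\end{document}
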